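# IDENTIFICATION OF ACTIVE CONSTRAINTS IN SMOOTHED SUBEXPONENTIAL TIME, WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations needed to identify the active constraints at a local minimizer is studied for nonconvex problems with $n$ variables and $m$ nonlinear inequality constraints. It is assumed that the functions have Lipschitz continuous Hessians, that the feasible set is bounded, that a feasible point is available, and that the right-hand side and the linear part of the objective carry random errors of size $\sigma$. No constraint qualification, condition number, strict complementarity, or second order condition is assumed. The main result is a randomized algorithm that, with probability at least $1-\eta$, identifies the active constraints of a nondegenerate strict local minimizer of the given instance and returns a point from which Newton's method converges quadratically. For normalized data and in exact real arithmetic, the number of iterations is at most $((n+m)/(\sigma\eta))^{E}$, where $E=O(\exp(2\sqrt{\ln\min\{m,n\}}))$. For quadratic programs with an arbitrary constraint matrix, an exact local minimizer is obtained.

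**Key words.** active constraints, nondegeneracy, strict complementarity, constraint qualification, smoothed analysis, nonconvex optimization

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C26, 90C30

**1. Introduction.** Given smooth mappings $f:R^n\to R$ and $g:R^n\to R^m$, consider the problem

$$\min\{f_c(x):x\in\Omega(b)\},\qquad f_c(x)=f(x)-(c,x),\qquad \Omega(b)=\{x:g(x)\le b\}. \tag{1.1}$$

Once the active constraints at a nondegenerate local minimizer are known, (1.1) reduces locally to a smooth system of equations. We ask how much work it takes to get there when neither the objective nor the feasible set is convex and nothing is known about the regularity of the constraints. Our main result is a subexponential bound for problems in which $b$ and $c$ are subject to small random errors.

The starting point is the theorem of Burke and Moré [1988]. They proved that a feasible sequence converging to a nondegenerate stationary point in the relative interior of a quasi-polyhedral face eventually stays in that relative interior exactly when its projected gradients tend to zero. Burke [1990], Wright [1993], and Drusvyatskiy and Lewis [2014] carried this principle to nonconvex, curved, and nonsmooth problems. Facchinei, Fischer, and Kanzow [1998] showed that an error bound can replace nondegeneracy when the active set is estimated. These results do not count iterations. Counts are available for convex problems, for example in Nutini, Schmidt, and Hare [2019] and Díaz, Izquierdo Lehmann, Lu, and Yang [2026], but they involve quantities attached to the unknown solution, such as its smallest positive multiplier.

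The usual justification of nondegeneracy is that it is generic. Spingarn and Rockafellar [1979] proved that, for sufficiently smooth functions and almost every $(b,c)$, all local minimizers of (1.1) satisfy linear independence, strict complementarity, and the second order sufficient condition. Genericity results of this kind support the algorithms of Lu, Razaviyayn, Yang, Huang, and Hong [2020] and Davis and Drusvyatskiy [2022]. They do not say by how much the conditions hold. An example in §2 shows that some local minimizers may be exponentially close to degenerate for every small perturbation, so an algorithm has to avoid them.

In the worst case little can be expected. For a quadratic function on a polytope it is NP-hard to find a point near a local minimizer (Ahmadi and Zhang [2022]), and CLS-complete to find a Kuhn–Tucker point (Fearnley, Goldberg, Hollender, and Savani [2024]). Approximate Kuhn–Tucker points can be found in time polynomial in the reciprocal of the tolerance (Ye [1998]), but they need not determine an optimal active set. We therefore use the smoothed analysis of Spielman and Teng [2004]: an arbitrary instance is perturbed at random, and the algorithm, which sees only the perturbed instance, must solve that instance. This model has been applied to discrete local search, as in Angel, Bubeck, Peres, and Wei [2017], and to convex and gradient dominated functions by Cortild and Cartis [2026].

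We assume that $f$ and $g$ have Lipschitz continuous Hessians, that the feasible set remains bounded when $b$ is increased by $\sigma$, that a feasible point is available, and that the problem is normalized as in §2. Suppose that the entries of $b$ and $c$ have independent uniform or Gaussian errors of size $\sigma$. We show that, with probability at least $1-\eta$ less the probability that these assumptions fail, the active constraints of a nondegenerate strict local minimizer are identified in

$$\left(\frac{n+m}{\sigma\eta}\right)^{C\exp(2\sqrt{\ln q})},\qquad q=\min\{m,n\}, \tag{1.2}$$

iterations, where $C$ is an absolute constant. An iteration solves a convex subproblem and an eigenvalue problem in exact real arithmetic. The bound is polynomial if $m$ or $n$ is fixed. It is $\exp(n^{o(1)})$ if $m$, $1/\sigma$, and $1/\eta$ are polynomial in $n$.

No regularity constant of the constraints appears in (1.2). Their gradients may be dependent, or nearly dependent, in any way. We know of no earlier subexponential bound with this property, even for quadratic programs.

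In §2 we introduce one integer that measures, at a given tolerance, the failure of both strict complementarity and linear independence. In §3 we prove the main estimate. It says that, within a small set of points, a random change of the data makes this integer drop by a large factor when the tolerance is reduced. The count in its proof is exponential in this integer but not in $n$ or $m$. The argument is a quantitative form of Sard's lemma, in the spirit of Yomdin [1983].

In §4 we let $c$ follow a random walk and relax the constraints by random amounts on several time scales. We show that any algorithm that never does worse than its own earlier iterates moves slowly, so that the main estimate applies on every scale. Related ideas are the isolation of optima by random linear terms (Beier and Vöcking [2006]) and the infrequent change of leader under random walk perturbations (Devroye, Lugosi, and Neu [2013]). In §5 we specify the steps, arrange for the moving data to end at the given instance, and prove the main theorem.

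**2. Margins and degeneracy.** Norms are Euclidean unless marked otherwise, $\mathbf 1$ is the vector of ones, and $g'$ is the Jacobian of $g$. We identify $R^S$ with the vectors in $R^m$ that vanish outside $S$. Throughout, $f$ and $g$ are twice continuously differentiable, and on the ball $\|x\|\le2$ the function $\psi=f$ and each function $\psi=(u,g)$ with $\|u\|\le1$ satisfy

$$\|\nabla\psi(x)\|\le1,\qquad \|\nabla^2\psi(x)\|\le1,\qquad \|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le\|x-y\|. \tag{2.1}$$

This is only a normalization. Suppose that $f$ and each $g_i$ satisfy these bounds with a constant $L\ge1$ on a ball of radius $2\Delta\ge2$. We obtain (2.1) by scaling $x$ by $\Delta$ and dividing the functions by $\sqrt m L\Delta^3$. The size $\sigma$ of the errors is then divided by the same number.

For $z=(x,b,c)$ and $\lambda\in R^m$, define

$$F(z,\lambda)=\nabla f(x)-c+g'(x)^T\lambda,\qquad H(x,\lambda)=\nabla^2f(x)+\sum_i\lambda_i\nabla^2g_i(x).$$

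When $b$ is understood, $A(x)=\{i:g_i(x)=b_i\}$ is the active set.

DEFINITION 2.1. Let $0<\omega\le1$. A Kuhn–Tucker point $x^*$ of (1.1), with multiplier $\lambda^*$ and active set $I$, has *margin* $\omega$ if

(a) $b_i-g_i(x^*)\ge\omega$ for $i\notin I$, $\lambda_i^*\ge\omega$ for $i\in I$, and $\|\lambda^*\|\le1/\omega$;

(b) $\|g'(x^*)^Tu\|\ge\omega\|u\|$ for $u\in R^I$;

(c) $(v,H(x^*,\lambda^*)v)\ge\omega\|v\|^2$ whenever $g_I'(x^*)v=0$.

Such a point is a strict local minimizer, by the classical second order sufficient condition. A margin also turns the criterion of Burke and Moré into an explicit test. The projected gradient $\nabla_\Omega f_c(x)$ is the projection of $-\nabla f_c(x)$ on the tangent cone to $\Omega(b)$ at $x$.

THEOREM 2.2. *Let $x^*$ have margin $\omega$, with $\|x^*\|\le1$. If $x\in\Omega(b)$, $\|x-x^*\|\le\omega^3/10$, and $\|\nabla_\Omega f_c(x)\|\le\omega^2/4$, then $A(x)=A(x^*)$.*

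*Proof.* By (a), $A(x)\subset I$. By (b), $\|g'(x)^Tu\|\ge\omega\|u\|/2$ on $R^I$. The active gradients at $x$ are thus independent, and there is a $\lambda\in R^{A(x)}$ with $\|F(z,\lambda)\|=\|\nabla_\Omega f_c(x)\|$. Since $\|F(z,\lambda^*)\|\le(1+1/\omega)\|x-x^*\|\le\omega^2/5$, we obtain $\|\lambda-\lambda^*\|<\omega$. Hence $\lambda_i>0$ for all $i\in I$, and so $I\subset A(x)$. □

Perturbation does not give all local minimizers a useful margin. Consider, before normalization,

$$f(t,y)=t\sum_{i=1}^{k}(2/3)^iy_i-\|y\|^2,\qquad 0\le t\le1,\quad -1\le y_i\le1,$$

and change each bound and each linear coefficient by at most $1/10$. At a vertex where $t$ is at its lower bound, the multipliers of the bounds on $y$ are positive. The multiplier of the bound on $t$ takes both signs as the vertex varies. Up to a constant, its values are the subset sums of positive numbers $w_i$ with $w_i\le2w_{i+1}$, so consecutive values differ by at most $w_k\le3(2/3)^k$. Thus some strict local minimizer always has an exponentially small margin.

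We next define a measure of degeneracy for points that are only nearly stationary. Fix a number $\kappa\ge10^9(n+m)$. A *state* is a triple $z=(x,b,c)$ with $\|x\|\le1$ and $x\in\Omega(b)$. Set

$$|z-z'|=\|x-x'\|+\|b-b'\|+\|c-c'\|,\qquad A_\varepsilon(z)=\{i:b_i-g_i(x)\le\varepsilon\}.$$

DEFINITION 2.3. A set $S\subset A_\varepsilon(z)$ is an *$\varepsilon$-support* of the state $z$ if $\|F(z,\lambda)\|\le\varepsilon$ for some $\lambda\in R^S$ with $\|\lambda\|\le\kappa^2$. The *degeneracy* $D_\varepsilon(z)$ is the largest value of $|A_\varepsilon(z)\setminus S|$ over all $\varepsilon$-supports $S$, and is zero if there are none. The state is *$\varepsilon$-stationary* if $\|F(z,\lambda)\|\le\varepsilon$ for some $\lambda\in R^{A_\varepsilon(z)}$ with $\lambda\ge0$ and $\|\lambda\|_1\le\kappa$.

The degeneracy counts nearly active constraints that are not needed to balance the gradient. There is no sign condition in the definition of a support. By (2.1),

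$$\|F(z,\lambda)-F(z',\lambda)\|\le(1+\|\lambda\|)\,|z-z'|. \tag{2.2}$$

Consequently, if $\varepsilon\ge\varepsilon'+2\kappa^2|z-z'|$, then $A_{\varepsilon'}(z')\subset A_\varepsilon(z)$ and each $\varepsilon'$-support of $z'$ is an $\varepsilon$-support of $z$. In particular, $D_\varepsilon(z)$ is nondecreasing in $\varepsilon$. The next lemma shows that the degeneracy also controls near dependence of the constraint gradients.

LEMMA 2.4. *Let $z$ be $\varepsilon/2$-stationary, and let $V$ be a subspace of $R^{A_\varepsilon(z)}$ on which $\|g'(x)^Tu\|\le\varepsilon\kappa^{-2}\|u\|$. Then $\dim V\le D_\varepsilon(z)$.*

*Proof.* In a matrix whose columns are a basis of $V$, choose a set $B$ of $\dim V$ rows whose determinant has the largest absolute value. By Cramer's rule, $V$ has a basis $\{u^i:i\in B\}$ that agrees with the coordinate vectors on $B$ and has all its entries in $[-1,1]$. Let $\lambda$ be the multiplier given by stationarity, and put $u=\sum_{i\in B}\lambda_iu^i$. Then $\|u\|\le\sqrt m\,\kappa\le\kappa^2/2$. The vector $\lambda-u$ vanishes on $B$, has norm at most $\kappa^2$, and satisfies $\|F(z,\lambda-u)\|\le\varepsilon$. Thus $A_\varepsilon(z)\setminus B$ is an $\varepsilon$-support. □

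Now let $0<\rho\le\kappa^{-10}$. With a state $z$ we associate

$$I=A_\rho(z),\qquad J=g_I'(x),\qquad \hat\lambda=\operatorname{argmin}\{\|F(z,\lambda)\|:\lambda\in R^I\}, \tag{2.3}$$

where $\hat\lambda$ is used only if $J$ has full row rank.

LEMMA 2.5. *If $z$ is $\alpha$-stationary with $\alpha\le\rho^{24}$, and $D_\rho(z)=0$, then $I=A_\alpha(z)$ and $\|J^Tu\|\ge2\rho^2\|u\|$ on $R^I$. Moreover,*

$$\|F(z,\hat\lambda)\|\le\alpha,\qquad \|\hat\lambda\|\le\kappa+1,\qquad \hat\lambda_i\ge\rho/3\quad(i\in I).$$

*Proof.* Let $\lambda$ be the multiplier given by stationarity. The set $A_\alpha(z)$ is a $\rho$-support, so it equals $I$. If $\lambda_i\le\rho/2$ for some $i\in I$, then replacing $\lambda_i$ by zero shows that $I\setminus\{i\}$ is a $\rho$-support, which is impossible. Lemma 2.4 gives $\|J^Tu\|\ge\rho\kappa^{-2}\|u\|\ge2\rho^2\|u\|$. Finally, $\|F(z,\hat\lambda)\|\le\|F(z,\lambda)\|\le\alpha$, and hence $\|\hat\lambda-\lambda\|\le\alpha\rho^{-2}\le\rho^{22}$. □

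We say that $z$ is *$\rho$-regular* if it is $\rho^{24}$-stationary, $D_\rho(z)=0$, and

$$(v,H(x,\hat\lambda)v)\ge\kappa^{-4}\|v\|^2\quad\text{whenever } Jv=0. \tag{2.4}$$

THEOREM 2.6. *If $z=(x,b,c)$ is $\rho$-regular, then* (1.1) *has a local minimizer $x^*$ with margin $\rho^2$ and $A(x^*)=A_\rho(z)$. Newton's method for*

$$\Phi(y,\lambda)\equiv\big(\nabla f(y)-c+g_I'(y)^T\lambda,\ g_I(y)-b_I\big)=0, \tag{2.5}$$

*started at $(x,\hat\lambda)$, is within $2^{-2^i}$ of $(x^*,\lambda^*)$ after $i$ steps.*

*Proof.* Lemma 2.5 gives $\|\Phi(x,\hat\lambda)\|\le\rho^{23}$ and $\|H\|\le2\kappa$, where $H=H(x,\hat\lambda)$. Suppose that $\|Hh+J^Tu\|\le1$ and $\|Jh\|\le1$. The component of $h$ orthogonal to $\ker J$ has norm at most $\rho^{-2}$. By (2.4), the component in $\ker J$ has norm at most $\kappa^4(1+2\kappa\rho^{-2})$. Hence $\|h\|\le\kappa^6\rho^{-2}$ and $\|u\|\le\kappa^8\rho^{-4}$, so that $\|\Phi'(x,\hat\lambda)^{-1}\|\le\rho^{-5}$. Within unit distance of $(x,\hat\lambda)$, the derivative $\Phi'$ has Lipschitz constant at most $2\kappa\le\rho^{-1}$.

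The first Newton step has length at most $\rho^{18}$, and the product of the last three bounds is $\rho^{12}<1/2$. The Kantorovich theorem (Ortega and Rheinboldt [1970, Thm. 12.6.2]) shows that the iterates converge to a zero $(x^*,\lambda^*)$ of $\Phi$, with error at most $2\rho^{18}(2\rho^{12})^{2^i-1}$ after $i\ge0$ steps.

The slacks outside $I$ exceed $\rho$ at $x$. Thus Lemma 2.5 and the error bound for $i=0$ give (a) and (b) of Definition 2.1 with $\omega=\rho^2$. A unit vector in $\ker g_I'(x^*)$ is within $\rho^{16}$ of $\ker J$, and $\|H(x^*,\lambda^*)-H\|\le\rho^{16}$. Hence (2.4) gives (c). □

**3. Degeneracy under perturbation.** In this section $c$ is random on a scale $s$, while $b$ is random only on the scale $s^2$. This is what the process of §4 provides. It is enough because a combination of constraints whose gradient is of order $s$ varies by order $s^2$ over a ball of radius $s$.

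We use two elementary facts. First, a ball of radius $\Delta$ in $R^j$ can be covered by $(3\sqrt j\,\Delta/\theta)^j$ sets of diameter $\theta\le\Delta$. Second, the orthogonal projection of the unit cube of $R^m$ on a subspace of codimension $j$ has volume at most $m^j$. Indeed, it is a zonotope whose volume is the sum of the absolute values of $\binom mj$ determinants, each at most one.

THEOREM 3.1. *Let $0<s\le\kappa^{-10}$ and $\varepsilon=\kappa^9s$, and let $d$ and $t$ be positive integers. Let $Z$ be a set of states of diameter at most $\kappa s$, each of which is $\varepsilon/2$-stationary and satisfies*

$$D_\varepsilon(z)\le d,\qquad D_{s^4}(z)\ge t.$$

*Let $b$ be uniform on a translate of $[0,s^2]^m$, and let $c$ be an independent Gaussian vector with covariance $s^2$ times the identity and any mean. Then the outer probability that $(x,b,c)\in Z$ for some $x$ is at most*

$$\kappa^{-1}+\kappa^{250d}s^t.$$

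*Proof.* Discard the states whose $b$ is outside the cube, and assume that some state $\bar z$ remains. Put

$$r=\kappa s,\qquad \gamma=\kappa^6r=\varepsilon\kappa^{-2},\qquad \mu=\kappa^{-3},\qquad \theta=s^2r.$$

We first divide $Z$ into classes. To each $z\in Z$ attach an $s^4$-support $S$, a corresponding multiplier $\lambda$, and a set $T\subset A_{s^4}(z)\setminus S$ with $t$ elements. By the remark after (2.2), $S\cup T\subset A_\varepsilon(\bar z)$ and $S$ is an $\varepsilon$-support of $\bar z$. Hence $|A_\varepsilon(\bar z)\setminus S|\le d$. It follows that $t\le d$, and that there are at most $(m+1)^d2^d\le\kappa^d$ pairs $(S,T)$.

Fix one pair, and in this proof let $J=g_S'(\bar x)$. Let $V\subset R^S$ be spanned by the eigenvectors of $JJ^T$ with eigenvalues at most $\gamma^2$. Let $\Pi$ be the orthogonal projection on $V$, and let $V^\perp$ be the complement of $V$ in $R^S$. Lemma 2.4 shows that $e\equiv\dim V\le d$. Let $P_1$ be the orthogonal projection on $X_1=J^TV^\perp$. The singular value decomposition gives

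$$\begin{aligned}\|P_1J^Tu\|&\ge\gamma\|u-\Pi u\|,&\|J^Tu-P_1J^Tu\|&\le\gamma\|\Pi u\|,\\ \|Jh-\Pi Jh\|&\ge\gamma\|P_1h\|,&\|\Pi Jh\|&\le\gamma\|h\|.\end{aligned} \tag{3.1}$$

By (2.2), every attached multiplier satisfies $\|F(\bar z,\lambda)\|\le2\kappa^2r$. The difference $u$ of two multipliers attached to the pair $(S,T)$ therefore has $\|u-\Pi u\|\le4\kappa^2r/\gamma\le\mu$. Divide the states with this pair into at most $\kappa^{6d}$ classes, in each of which $\Pi\lambda$ varies by at most $\mu$. There are at most $\kappa^{7d}$ classes in all, and within a class $\lambda$ varies by at most $2\mu$.

Fix a class and one of its multipliers $\bar\lambda$, and put $H=H(\bar x,\bar\lambda)$. Then $\|H\|\le2\kappa^2$. If $\|y-\bar x\|\le r$ and $\lambda$ belongs to the class, then $\|g_S'(y)-J\|\le r$ and $\|H(y,\lambda)-H\|\le3\mu$. For two members $(z,\lambda)$ and $(z',\lambda')$ of the class, write $h=x-x'$ and $u=\lambda-\lambda'$. Their residuals, and their slacks in $S\cup T$, are at most $s^4$. Integration along the segment from $x'$ to $x$ gives

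$$\|b_S-b_S'-Jh\|\le r\|h\|+r\theta,\qquad \|b_T-b_T'\|\le\|h\|+r\theta, \tag{3.2}$$

$$\|c-c'-Hh-J^Tu\|\le3\mu\|h\|+r\|u\|+\theta. \tag{3.3}$$

Restrict the quadratic form of $H$ to $X_1^\perp$. Let $X_2$ be spanned by the eigenvectors of this restriction with eigenvalues of absolute value greater than $10\mu$, and $X_3$ by the others. Let $P_2$ and $P_3$ be the corresponding projections, so that $P_2HP_3=0$, and put $a=\dim X_3$. There are two cases.

*Case 1: $a\ge9d$.* Since $J$ maps $X_1^\perp$ into $V$, the subspace $Y=X_3\cap\ker J$ has dimension at least $8d$. We have $\|h\|\le r$ and $\|b-b'\|\le\sqrt m\,s^2\le r^2$. Thus (3.1) and (3.2) yield $\gamma\|P_1h\|\le3r^2$, and so $\|HP_1h\|\le\mu r$. The projection of $Hh$ on $Y$ consequently has norm at most $11\mu r$, while that of $J^Tu$ is zero. The right side of (3.3) is at most $6\mu r$. Over the whole class, then, the projection of $c$ on $Y$ varies by at most $17\mu r\le s/\kappa$. The probability that the random data belong to a member of this class is at most $\kappa^{-8d}$. All classes of this kind together contribute at most $\kappa^{-1}$.

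*Case 2: $a<9d$.* Divide the class into at most $(\kappa^3/s^2)^{a+e}$ cells, in each of which any two members satisfy

$$\|P_3h\|\le\theta,\qquad \|\Pi u\|\le s^2. \tag{3.4}$$

Replace each cell by its closure. This preserves (3.2)–(3.4), and makes the set of data $(b,c)$ of its members compact. We estimate the sections of this set parallel to

$$U=(V\oplus R^T)\times X_3.$$

Consider two members of a cell with $(b-b',c-c')\in U$. Projecting (3.2) on $V^\perp$ gives

$$\|P_1h\|\le\kappa^{-6}(\|h\|+\theta). \tag{3.5}$$

Projecting (3.3) on $X_1$ gives $\gamma\|u-\Pi u\|\le3\kappa^2\|h\|+r\|u\|+\theta$. With (3.4), this implies

$$r\|u\|\le\mu\|h\|+2\theta.$$

The right side of (3.3) is therefore at most $4\mu\|h\|+3\theta$. By (3.1) and (3.4), $\|J^Tu-P_1J^Tu\|\le\kappa^6\theta$. Projecting (3.3) on $X_2$, we obtain

$$10\mu\|P_2h\|\le2\kappa^2\|P_1h\|+\kappa^6\theta+4\mu\|h\|+3\theta\le5\mu\|h\|+2\kappa^6\theta. \tag{3.6}$$

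Inequalities (3.4)–(3.6) bound the three components of $h$, and together they give

$$\|h\|\le\kappa^9\theta=\kappa^{10}s^3.$$

Now project (3.3) on $X_3$, project the first inequality of (3.2) on $V$, and use the second inequality of (3.2) as it stands. The result is

$$\|c-c'\|\le\kappa^{13}s^3,\qquad \|b_S-b_S'\|\le\kappa^{18}s^4,\qquad \|b_T-b_T'\|\le\kappa^{11}s^3.$$

Every section parallel to $U$ thus has volume at most $(\kappa^{13}s^3)^a(\kappa^{18}s^4)^e(\kappa^{11}s^3)^t$.

Take the supremum of the density of $(b,c)$ on each translate of $U$, and integrate over $U^\perp$. By the bound on projections of the cube, this integral is at most $s^{-a}(m/s^2)^{e+t}$. Fubini's theorem shows that the data of a cell have probability at most

$$\kappa^{19(a+e+t)}s^{2(a+e)+t}.$$

On multiplying by the number of cells, the factor $s^{2(a+e)}$ cancels. Since $a+e\le10d$ and $t\le d$, the class contributes at most $\kappa^{239d}s^t$. Summing over the classes completes the proof. □

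**4. Moving data.** Let $N\ge1000(n+m)$ be an integer, and let $q=\min\{m,n\}$. Let $\ell$ be the least positive integer with $5^{\ell(\ell+1)/2}>3q$, and note that $\ell\le q$. From now on,

$$\kappa=N^3,\quad s_j=\kappa^{-500\cdot5^j},\quad \rho=s_{\ell+1},\quad \delta=\rho^{25},\quad K=(N\delta)^{-2},\quad W_j=(s_j/\delta)^2. \tag{4.1}$$

For $0\le j\le\ell$, the number $W_j$ is an integer that divides $K$. Starting from fixed data $(b_0,c_0)$ with $\|c_0\|\le1$, define for $1\le k\le3K$

$$c_k=c_{k-1}+\delta\xi_k,\qquad b_k=b_{k-1}+\delta^2\mathbf 1+\sum_{0\le j\le\ell,\ W_j\mid k}s_j^2\,\zeta_{k,j}. \tag{4.2}$$

Here the $\xi_k$ are standard Gaussian vectors and the $\zeta_{k,j}$ are uniform on $[0,1]^m$. Let $\tau$ be uniform on $\{K+1,\ldots,2K\}$. All these variables are independent.

The sets $\Omega(b_k)$ increase with $k$, and the total increase in any component of $b$ is at most $3(\ell+2)/N^2$. Any $W_j$ consecutive steps add to $c$ a Gaussian vector with variance $s_j^2$ in each coordinate, and add to $b$ exactly one term of the form $s_j^2\zeta_{k,j}$.

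DEFINITION 4.1. Random points $x_0,\ldots,x_{3K}$ form a *tracking sequence* if $x_k$ is a measurable function of the variables in the first $k$ steps of (4.2), $z_k=(x_k,b_k,c_k)$ is a state, and

$$f_{c_k}(x_k)\le f_{c_k}(x_i),\qquad 0\le i\le k. \tag{4.3}$$

Earlier iterates remain feasible, so any feasible point method can enforce (4.3) by storing them. The *gain* in step $k$ is $G_k=f_{c_k}(x_{k-1})-f_{c_k}(x_k)\ge0$.

LEMMA 4.2. *Every tracking sequence satisfies $\mathbf E\,G_{\tau+1}\le5N^2\delta^2$ and*

$$\mathbf E\,|z_\tau-z_{\tau-W_j}|\le27N^2s_j,\qquad 0\le j\le\ell.$$

*Proof.* If $i\le k$, then $c_k-c_i$ has mean zero and is independent of $x_i$. Hence $\mathbf Ef_{c_k}(x_i)=\mathbf Ef_{c_i}(x_i)$, and the expected gains telescope:

$$\sum_{k=1}^{3K}\mathbf E\,G_k=f_{c_0}(x_0)-\mathbf Ef_{c_{3K}}(x_{3K})\le4+\mathbf E\|c_{3K}-c_0\|\le5.$$

This gives $\mathbf E\,G_{\tau+1}\le5/K=5N^2\delta^2$.

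Write $W=W_j$ and $s=s_j$, and put $\Gamma_k=f_{c_k}(x_{k-W})-f_{c_k}(x_k)\ge0$. In the same way, $\mathbf E\,\Gamma_k=\sum_{i=k-W+1}^k\mathbf E\,G_i$. Thus $\mathbf E\,\Gamma_\tau$ and $\mathbf E\,\Gamma_{\tau+W}$ are each at most $5W/K=5N^2s^2$. Applying (4.3) at time $k+W$ with $i=k-W$, we obtain

$$\Gamma_{k+W}\ge f_{c_{k+W}}(x_k)-f_{c_{k+W}}(x_{k-W})=-\Gamma_k+(c_{k+W}-c_k,\ x_{k-W}-x_k).$$

Since $\Gamma_k+\Gamma_{k+W}\ge0$, this sum is at least the positive part of the inner product. Given the first $k$ steps, the inner product is a centered Gaussian variable with standard deviation $s\|x_k-x_{k-W}\|$. Therefore

$$\frac{s}{\sqrt{2\pi}}\,\mathbf E\|x_\tau-x_{\tau-W}\|\le10N^2s^2,$$

and $\mathbf E\|x_\tau-x_{\tau-W}\|\le26N^2s$.

Also $\mathbf E\|c_\tau-c_{\tau-W}\|\le\sqrt n\,s$. Each of the indices $\tau-W+1,\ldots,\tau$ is divisible by $W_i$ with probability $1/W_i$, so $\mathbf E\|b_\tau-b_{\tau-W}\|\le m(\ell+2)s^2$. These two terms add up to at most $N^2s$. □

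We can now show that a tracking sequence, however it is generated, is unlikely to be at a degenerate stationary state.

THEOREM 4.3. *For every tracking sequence, the probability that $z_\tau$ is $\rho$-stationary and $D_\rho(z_\tau)>0$ is at most $55\ell/N$.*

*Proof.* Let $d_1=3q$ and $d_{j+1}=\lfloor5^{-j}d_j\rfloor$ for $j\ge1$. By the choice of $\ell$, we have $d_{\ell+1}=0$. For $0\le j\le\ell$, consider the inequality

$$D_{s_j^4}(z_\tau)\le d_{j+1}. \tag{4.4}$$

Since $\rho\le s_\ell^4$, the case $j=\ell$ implies $D_\rho(z_\tau)=0$. We bound the probability that $z_\tau$ is $\rho$-stationary and (4.4) first fails at $j$.

Condition on $\tau$, on the first $\tau-W_j$ steps, and on all later variables $\zeta_{k,i}$ except the one with $i=j$, $W_j\mid k$, and $\tau-W_j<k\le\tau$. Then $z_{\tau-W_j}$ is fixed, and $(b_\tau,c_\tau)$ is distributed as in Theorem 3.1 with $s=s_j$.

For $j=0$, choose an $s_0^4$-net of the unit ball with at most $(3s_0^{-4})^n$ points. If $A_{s_0^4}(z_\tau)$ has $3n$ or more elements, then for some point $y$ of the net, $3n$ components of $b_\tau-g(y)$ have absolute value at most $2s_0^4$. This has probability at most

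$$(3s_0^{-4})^n\,m^{3n}\,(4s_0^2)^{3n}\le\kappa^{-1}.$$

Otherwise $D_{s_0^4}(z_\tau)\le\min\{3n,m\}\le d_1$.

For $j\ge1$, put $\varepsilon=\kappa^9s_j$, so that $2\rho\le\varepsilon\le s_{j-1}^4$. We may assume $d_j\ge1$, since otherwise (4.4) cannot first fail at $j$. Let $Z$ consist of the $\rho$-stationary states within $\kappa s_j/2$ of $z_{\tau-W_j}$ for which $D_\varepsilon\le d_j$ and $D_{s_j^4}\ge t\equiv d_{j+1}+1$. Since $t>5^{-j}d_j$, we have $s_j^t\le\kappa^{-500d_j}$. Theorem 3.1 shows that $z_\tau\in Z$ with probability at most $2/\kappa$.

Now remove the conditioning. By Lemma 4.2 and Markov's inequality, $|z_\tau-z_{\tau-W_j}|>\kappa s_j/2$ with probability at most $54/N$. The sum of all these probabilities is at most $1/\kappa+\ell(2/\kappa+54/N)\le55\ell/N$. □

**5. The algorithm.** Let $0<\sigma\le1$ and $0<\eta\le1$, and take

$$N=\lceil1000(n+m)/(\sigma\eta)\rceil$$

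in (4.1). Fix a measurable rule $X(b)$ that proposes a starting point. It may return a known feasible point, or the result of a phase one method. We call $(b,c)$ *admissible* if

$$X(b)\in\Omega(b),\qquad \|c\|\le1,\qquad \Omega(b+\sigma\mathbf 1)\subset\{x:\|x\|\le1\}. \tag{5.1}$$

Set $x_0=X(b_0)$, and stop if this point is infeasible. Iteration $k$ starts at $x=x_{k-1}$ and forms up to three trial points. The first is $x+w$, where $w$ solves the convex problem

$$\min\left\{(\nabla f(x)-c_k,w)+\tfrac12\|w\|^2:\ g(x)+g'(x)w+\tfrac12\|w\|^2\mathbf 1\le b_k\right\}. \tag{5.2}$$

This is the moving balls step of Auslender, Shefi, and Teboulle [2010].

For the other two, compute $I$, $J$, and $\hat\lambda$ from (2.3) at the state $z_{k-1}$. If $J$ has full row rank and a nontrivial kernel, let $v$ minimize $(v,H(x,\hat\lambda)v)$ over the unit vectors of $\ker J$. With $\alpha=\kappa^2\delta$, set

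$$y_\pm=x\pm\alpha v+w_\pm,\qquad w_\pm=-J^+\big(g_I(x\pm\alpha v)-g_I(x)\big), \tag{5.3}$$

where $J^+$ is the pseudoinverse. The term $w_\pm$ is a second order correction of the kind used by Fletcher [1982].

The iterate $x_k$ minimizes $f_{c_k}$ among $x_0,\ldots,x_{k-1}$ and those trial points that lie in $\Omega(b_k)$. All ties are broken by a fixed measurable rule.

Assume for now that $(b_0,c_0)$ is fixed and admissible. Since $b_k\le b_0+\sigma\mathbf 1$, all the sets $\Omega(b_k)$ lie in the unit ball, and the iterates form a tracking sequence. The next lemma shows how relaxing the constraints bounds the multipliers without a constraint qualification.

LEMMA 5.1. *If $G_k\le\kappa\delta^2$ and $\|c_k-c_{k-1}\|\le\kappa\delta$, then $z_{k-1}$ is $\alpha$-stationary.*

*Proof.* The constraints of (5.2) hold on the segment from $0$ to $w$. By (2.1), every point of the segment from $x$ to $x+w$ with norm at most two belongs to $\Omega(b_k)$, and hence has norm at most one. By continuity the whole segment is feasible. It follows from (2.1) that the optimal value of (5.2) is at least $f_{c_k}(x+w)-f_{c_k}(x)\ge-G_k$.

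Since $b_k-g(x)\ge\delta^2\mathbf 1$, the origin is strictly feasible in (5.2). Duality gives a $\lambda\ge0$ with

$$(\lambda,\ b_k-g(x))+\frac{\|\nabla f(x)-c_k+g'(x)^T\lambda\|^2}{2(1+\|\lambda\|_1)}\le G_k\le\kappa\delta^2.$$

The first term shows that $\|\lambda\|_1\le\kappa$, and that the components of $\lambda$ outside $A_\delta(z_{k-1})$ sum to at most $\kappa\delta$. The norm in the numerator is then at most $2\kappa\delta$. After setting these components to zero and replacing $c_k$ by $c_{k-1}$, we have a residual of at most $4\kappa\delta\le\alpha$. □

LEMMA 5.2. *Assume the hypotheses of Lemma* 5.1, *and suppose that $D_\rho(z_{k-1})=0$ but $z_{k-1}$ is not $\rho$-regular. Then $v$ is defined, and the vector $p=F(z_{k-1},\hat\lambda)-\delta\xi_k$ satisfies $|(p,v)|\le2\delta/\kappa$.*

*Proof.* Since $\alpha\le\rho^{24}$, Lemma 2.5 applies and (2.4) must fail. Thus $v$ is defined and $(v,Hv)<\kappa^{-4}$, where $H=H(x,\hat\lambda)$. Also $\|p\|\le2\alpha$ and $\|H\|\le2\kappa$.

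Put $\beta=\rho^{-2}\alpha^3=\kappa^6\rho^{23}\delta^2$. Since $Jv=0$, we have $\|w_\pm\|\le\rho^{-2}\alpha^2\le\alpha$, and

$$\|g_I(y_\pm)-g_I(x)\|=\|g_I(y_\pm)-g_I(x\pm\alpha v)-Jw_\pm\|\le2\beta\le\delta^2.$$

The constraints outside $I$ have slack greater than $\rho\ge2\alpha$. Hence both points $y_\pm$ lie in $\Omega(b_k)$.

The function $f_{c_k}+(\hat\lambda,g)$ has gradient $p$ and Hessian $H$ at $x$, and its Hessian has Lipschitz constant at most $2\kappa$. In its Taylor expansion, evaluated at $y_\pm$, the terms involving $w_\pm$ contribute at most $(2+3\kappa)\beta$ and the remainder at most $3\kappa\beta$. The change in $(\hat\lambda,g)$ is at most $3\kappa\beta$ in absolute value. Therefore

$$f_{c_k}(y_\pm)-f_{c_k}(x)\le\pm\alpha(p,v)+\tfrac12\alpha^2\kappa^{-4}+10\kappa\beta\le\pm\alpha(p,v)+\delta^2.$$

Thus $\alpha|(p,v)|\le G_k+\delta^2\le2\kappa\delta^2$. □

THEOREM 5.3. *For every admissible $(b_0,c_0)$, the state $z_\tau$ is $\rho$-regular with probability at least $1-\eta/2$.*

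*Proof.* By Lemma 4.2 and Markov's inequality, the hypotheses of Lemma 5.1 fail for $k=\tau+1$ with probability at most $5/N+1/\kappa$. When they hold, $z_\tau$ is $\rho$-stationary. By Theorem 4.3, they hold together with $D_\rho(z_\tau)>0$ with probability at most $55\ell/N$.

Given $\tau$ and the first $\tau$ steps, the vectors $v$ and $\hat\lambda$ of iteration $\tau+1$ are fixed whenever they are defined, and $(p,v)$ is Gaussian with standard deviation $\delta$. The conclusion of Lemma 5.2 therefore has probability at most $2/\kappa$. Outside these three events $z_\tau$ is $\rho$-regular, and their total probability is at most $61\ell/N\le\eta/2$. □

Theorem 5.3 solves the problem at which the data happen to arrive. To solve a given instance $(b,c)$, we draw $\tau$ and the increments in (4.2) in advance, and choose $(b_0,c_0)$ so that

$$(b_\tau,c_\tau)=(b,c).$$

We then perform $\tau$ iterations, and return $x_\tau$ together with the set $I$ and the multiplier $\hat\lambda$ of (2.3). This is the complete algorithm. It uses $\sigma$, but no other information about the distribution of the data.

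We say that a random vector is *$\sigma$-smooth* if translation by any vector $h$ changes its distribution by at most $\|h\|_1/\sigma$ in total variation. This holds if the entries are independent and each is either uniform on an interval of length at least $\sigma$ or Gaussian with standard deviation at least $\sigma$. The following is our main result.

THEOREM 5.4. *Let $f$ and $g$ satisfy* (2.1), *and let $0<\sigma,\eta\le1$. Let $(b,c)$ be $\sigma$-smooth, and let $\pi_0$ be the probability that it satisfies* (5.1). *There is an absolute constant $C$ such that the algorithm stops after at most*

$$M=\left(\frac{n+m}{\sigma\eta}\right)^{C\exp(2\sqrt{\ln\min\{m,n\}})}$$

*iterations, and such that with probability at least $\pi_0-\eta$, over the data and the random choices of the algorithm, the following statements hold.*

(a) *The returned set $I$ is the active set of a strict local minimizer $x^*$ of* (1.1).

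(b) *The point $x^*$ has margin $1/M$.*

(c) *Newton's method for* (2.5), *started at $(x_\tau,\hat\lambda)$, is within $2^{-2^i}$ of $x^*$ and its multiplier after $i$ steps.*

*Proof.* Let $h$ be the sum of the first $\tau$ increments of the data, so that $(b_0,c_0)=(b,c)-h$. Then

$$\mathbf E\|h\|_1\le n\sqrt{2K}\,\delta+2m(\ell+2)K\delta^2\le2(n+m)/N\le\sigma\eta/2.$$

Compare this with a second experiment, in which $(b_0,c_0)$ has the distribution of $(b,c)$ and is independent of $\tau$ and the increments. Given $\tau$ and the increments, the two distributions of $(b_0,c_0)$ differ by at most $\|h\|_1/\sigma$ in total variation. The joint distributions therefore differ by at most $\eta/2$.

In both experiments $z_\tau$ is the same function of $(b_0,c_0)$, $\tau$, and the increments. In the second it is $\rho$-regular with probability at least $\pi_0-\eta/2$, by Theorem 5.3. In the first it is therefore $\rho$-regular with probability at least $\pi_0-\eta$. Since here $z_\tau=(x_\tau,b,c)$, Theorem 2.6 gives (a), (c), and the margin $\rho^2$.

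It remains to bound $2K$ and $\rho^{-2}$. By (4.1), both are at most $N^{O(5^\ell)}$. The minimality of $\ell$ gives $(\ell-1)^2\le2\log_5(3q)$. Since $2\ln5<4$,

$$5^\ell\le5\exp\big(\sqrt{2\ln5\,\ln(3q)}\big)=O\big(\exp(2\sqrt{\ln q})\big).$$

Finally, $N\le((n+m)/(\sigma\eta))^{11}$. □

By (b), Theorem 2.2 applies at $x^*$ with $\omega=1/M$. Thus the projected gradient test for the optimal active set holds with thresholds that are known before the computation begins. For quadratic programs the computation is finite.

COROLLARY 5.5. *Let $f(x)=\frac12(x,Qx)$ and $g(x)=Bx$, where $Q$ is symmetric and $\|Q\|,\|B\|\le1$. Let $(b,c)$ be $\sigma$-smooth, and let $\Delta\ge1$. Let $\pi_0$ be the probability that $\Omega(b)$ is nonempty, $\|c\|\le\Delta$, and $\Omega(b+\sigma\mathbf 1)$ lies in the ball $\|x\|\le\Delta$. With probability at least $\pi_0-\eta$, an exact strict local minimizer of* (1.1) *is obtained from one linear program,*

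$$\big(\Delta(n+m)/(\sigma\eta)\big)^{O(\exp(2\sqrt{\ln q}))}$$

*iterations, and one system of linear equations.*

*Proof.* Let $X(b)$ be computed by linear programming, normalize as in §2 with $L=2\Delta$, and apply Theorem 5.4. The system (2.5) is linear. □

Only the norms of $Q$ and $B$ are restricted. By conditioning on these matrices and scaling, Corollary 5.5 therefore also applies when all the data receive independent Gaussian errors, as in the model of Spielman and Teng.

The constants in (4.1) were chosen to simplify the proofs, and the algorithm is not proposed for practical use. We have not analyzed rounding errors or nonlinear equality constraints, and we do not know whether the exponent in (1.2) is optimal. Its form comes from Theorem 3.1: the tolerance must be raised to a fixed power at each level, while level $j$ divides the degeneracy by $5^j$.
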